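# An Additive Spectral Iteration Bound for a Control Reduced Pathfollowing Method in Function Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the global complexity of pathfollowing for convex optimal control problems with a linear state equation. The setting is an inclusion $0\in z+Mz+\partial g(z)$ in $L_2$, where $M$ is bounded, linear and monotone, and $g$ is convex and acts pointwise. Suppose that $M$ differs by at most $\delta$ in norm from its compression to a given subspace of dimension $k$. We construct a deterministic control reduced method that halves the residual in $O(\sqrt k+\delta)$ iterations, up to a factor polylogarithmic in $k$, $\delta$ and $\|M\|$. An iteration applies $M$ once, evaluates a smoothed control law, and assembles and factors matrices of order $k$. These operations are assumed exact, and the compression is computed beforehand.

In optimal control this means that the square root bounds of interior point methods and of accelerated gradient methods add, instead of multiplying. For box constrained distributed elliptic control in $d$ dimensions with Tikhonov parameter $\alpha$, the bound is $\alpha^{-d/(2d+8)}$ up to logarithms, compared with $\alpha^{-1/2}$ for the control reduced interior point method. Strict complementarity is not assumed.

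**AMS MSC:** 90C51, 90C60, 49M15

**Keywords:** pathfollowing in function space, optimal control, iteration complexity

## 1 Introduction

In finite dimensions the iteration bounds of interior point methods depend only logarithmically on conditioning. The price is a factor $\sqrt n$ for $n$ constraints [14], which Lee and Sidford [9] reduced to the square root of the rank for linear programs. In an optimal control problem both numbers are infinite, so a different measure of difficulty is needed.

Building on Hinze's pointwise elimination of the control [8], Weiser, Gänzler and Schiela [19] introduced the control reduced interior point method. Schiela and Weiser [16] proved its global linear convergence and, under a non-degeneracy condition, its almost quadratic local convergence. Other barrier methods in function space are analysed in [18] and, recently, in [2].

The global estimate in [16, Remark 4.5] amounts to $O(\alpha^{-1/2})$ Newton steps per digit, where $\alpha$ is the Tikhonov parameter. Accelerated gradient methods [11] achieve the same order without any Newton system. So the estimate does not show what second order information is worth in the global phase, which is the expensive phase for difficult problems.

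Finite dimensional theory offers two improvements. Let $S$ be the control-to-state operator, with singular values $s_j$. One can treat its leading $k$ singular directions by an interior point method nested inside an accelerated gradient method, as Liu et al. [10] do for risk minimization. This leads to the product $\sqrt k\,(1+s_{k+1}/\sqrt\alpha)$. Alternatively, if $S^*$ maps into $L_\infty$, the ball acceleration of Carmon et al. [5] can be applied to the smoothed dual problem, which leads to $\alpha^{-1/3}$.

We show that, up to logarithms, the product can be replaced by the sum
$$\sqrt k+s_{k+1}/\sqrt\alpha .$$
This is an analogue, for constrained problems, of the classical estimate for conjugate gradients with outlying eigenvalues [1]. It requires a linear state equation, convex pointwise terms, and a known coarse space that approximates $S$. It covers control constraints, sparsity terms and quadratically penalized state constraints simultaneously. For the model problem of [16] the exponents of $1/\alpha$ compare as follows.

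| | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|
| control reduced barrier [16], accelerated gradient [11] | 1/2 | 1/2 | 1/2 |
| ball acceleration | 1/3 | 1/3 | 1/3 |
| product bound with the best $k$ | 1/8 | 1/4 | 3/8 |
| this paper | **1/10** | **1/6** | **3/14** |

The two middle rows are our transfer of finite dimensional results and serve only for comparison. Iterations of different methods differ in cost, and our theorem concerns their number.

Several ingredients are known. The outer loop is Rockafellar's proximal method of multipliers [15], which has been combined with barriers in [13]. We smooth the control law by convolution, following Chen and Mangasarian [7]; Gaussian kernels with a prescribed covariance appear in [17]. Our covariance solves the stationarity equation of Gaussian variational inference [12], whose convex formulation is studied in [6]. It plays the role that Lewis weights play in [9].

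The step that appears to be new links these ingredients. A proximal map falls short of being an isometry by an amount that we call its *defect*. Along a proximal iteration the defects telescope. We prove that the defect also bounds the number of Newton-type steps needed to get from one proximal subproblem to the next. An average subproblem then costs only polylogarithmically many steps.

## 2 Setting and main ideas

Let $S:L_2(\Omega_c)\to L_2(\Omega_o)$ be bounded and linear, where all measure spaces are $\sigma$-finite. For $\alpha>0$ consider
$$\min_{u}\ \int_{\Omega_o}h(x,Su)\,dx+\frac\alpha2\|u\|^2+\int_{\Omega_c}j(x,u)\,dx .\tag{1}$$
Here $h$ and $j$ are proper normal convex integrands. We assume that $h'(x,\cdot)$ is $\gamma$-Lipschitz, $h(\cdot,0)\in L_1$ and $h'(\cdot,0)\in L_2$. We also assume that some $u^0\in L_2$ with $j(\cdot,u^0)\in L_1$ is known, together with a selection of $\partial j(\cdot,u^0)$ in $L_2$. In [16], $h=\frac12(y-y_d)^2$ and $j$ is the indicator function of $[-1,1]$.

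The conjugate of $h$ has the form $q^2/(2\gamma)+h_1(q)$ with $h_1$ convex. Hence the optimality system is
$$0\in\alpha u+S^*q+\partial j(u),\qquad 0\in q/\gamma-Su+\partial h_1(q).$$
On the disjoint union $\Omega$ of $\Omega_c$ and $\Omega_o$ put
$$z=\begin{pmatrix}\sqrt\alpha\,u\\ q/\sqrt\gamma\end{pmatrix},\qquad M=\sqrt{\frac\gamma\alpha}\begin{pmatrix}0&S^*\\-S&0\end{pmatrix}.$$
With $g=j(\cdot/\sqrt\alpha)$ on $\Omega_c$ and $g=h_1(\sqrt\gamma\,\cdot)$ on $\Omega_o$, the system becomes
$$z+Mz+\eta=0,\qquad \eta(x)\in\partial g(x,z(x))\ \text{ a.e.}\tag{2}$$

From now on $g$ is any proper normal convex integrand, and $M$ is any bounded linear operator on $L_2=L_2(\Omega)$ with $\langle Mz,z\rangle\ge0$. A pair $(z,\eta)\in L_2^2$ is *admissible* if it satisfies the inclusion in (2). Its *residual* is $\|z+Mz+\eta\|$. We assume that an admissible pair is given. Then (2) has a unique solution $z_*$ by the theory of maximal monotone operators [3], and the residual of any admissible pair bounds $\|z-z_*\|$.

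Let $V\subset L_2$ have dimension $k\ge1$, let $P$ be the orthogonal projection onto $V$, and let $Q=I-P$. We assume
$$\|M-PMP\|\le\delta .$$
The values of an orthonormal basis of $V$ form a vector $a(x)\in\mathbb R^k$ with $\int aa^T=I$. We identify $V$ with $\mathbb R^k$. The parameters of the method are
$$L=C_0\ln(2+k+\delta+\|M\|),\quad \beta=1100L,\quad \tau=\frac1{2\sqrt k+\beta^3\delta},\quad T=\tau M .\tag{3}$$
The letters $c,C$ denote positive absolute constants that do not depend on $C_0$. The absolute constant $C_0$ is fixed last and is large. We may therefore assume that $L$ exceeds any absolute constant, and that
$$\tau\le\tfrac12,\quad k\tau^2\le1,\quad \|QT\|,\|PTQ\|\le\beta^{-3},\quad \Theta:=\frac{L(1+\|M\|)}\tau\le e^{L/4}.\tag{4}$$

Our goal is to halve a nonzero residual. We translate the given pair to the origin and rescale. The equation in (2) then reads $z+Mz+\eta=f$ with $\|f\|=1$, and $0\in\partial g(x,0)$.

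### 2.1 A smoothed elimination

Let $\pi_0=(\mathrm{id}+\tau\partial g)^{-1}$, where the argument $x$ is suppressed. This scalar function is nondecreasing and 1-Lipschitz, and $\pi_0(0)=0$. Every $\lambda\in L_2$ yields the admissible pair $z=\pi_0(\lambda)$, $\eta=(\lambda-z)/\tau$. The problem thus reduces to an equation for $\lambda$:
$$\lambda+Tz=(1-\tau)z+\tau f,\qquad z=\pi_0(\lambda).\tag{5}$$
Freezing the right hand side gives a proximal point iteration. We now smooth its subproblems.

For $\epsilon\in[e^{-L},1]$ put $\pi=(1-\epsilon)\pi_0+\epsilon\,\mathrm{id}$, and choose a measurable version of $\pi'$ with values in $[\epsilon,1]$. Outside a starting phase, $\epsilon=e^{-L}$. With a standard normal variable $\xi_1$, define
$$u(\lambda,\sigma)=\mathbb E\,\pi(\lambda+\sigma\xi_1),\qquad w(\lambda,\sigma)=\mathbb E\,\pi'(\lambda+\sigma\xi_1).\tag{6}$$
These are one-dimensional integrals, and nothing is sampled. For piecewise linear-quadratic $g$ they are explicit in terms of the Gaussian density and the error function.

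Let $\xi$ be standard normal in $\mathbb R^k$. For any $k\times k$ matrix $F$, integration by parts gives
$$\mathbb E\big[\pi(\lambda+a^TF\xi)\,\xi^T\big]=w(\lambda,|F^Ta|)\,a^TF.\tag{7}$$

**Lemma 2.1.** *(a) Let $\phi\in[e^{-L},1]$ be a random variable, and let $Y$ be a centered Gaussian variable, possibly dependent on $\phi$. Then $\mathbb E[\phi Y^2]\le8L\,\mathbb E\phi\ \mathbb EY^2$.*

*(b) If $\sigma>0$ and $|\lambda'-\lambda|+|\sigma'-\sigma|\le\sigma/(20L)$, then $\frac12\le w(\lambda',\sigma')/w(\lambda,\sigma)\le2$.*

*Proof.* For (a) let $\mathbb EY^2=1$. Splitting at $Y^2=4L$ gives
$$\mathbb E[\phi Y^2]\le4L\,\mathbb E\phi+e^{-L}\,\mathbb E[Y^2e^{Y^2/4}]=4L\,\mathbb E\phi+2^{3/2}e^{-L}\le 8L\,\mathbb E\phi.$$
For (b), differentiating the Gaussian density gives $\sigma w_\lambda=\mathbb E[\pi'\xi_1]$ and $\sigma w_\sigma=\mathbb E[\pi'(\xi_1^2-1)]$. By (a), both are at most $9Lw$ in modulus. Along the segment between the two points, $\ln w$ therefore changes by at most $9/19<\ln2$. □

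The smoothing width will vary with $x$. Let $\rho>0$, let $\lambda\in L_2$, and let $H$ be symmetric positive definite. We call $(\lambda,H)$ *balanced for $\rho$* if
$$H=\int w(\lambda,\sigma)\,aa^T\,dx,\qquad \sigma(x)=\rho\,|H^{-1/2}a(x)|.\tag{8}$$
In that case $\epsilon I\preceq H\preceq I$. The subproblem with *data* $(\zeta,\rho)$ is to find a balanced pair with
$$\lambda+Tz=\zeta,\qquad z=u(\lambda,\sigma).\tag{9}$$

To compare pairs $(\lambda,H)$ and $(\lambda',H')$ that are balanced for $\rho$ and $\rho'$, set
$$\Gamma=H^{-1/2}H'H^{-1/2},\qquad F=\rho H^{-1/2},\qquad F'=\rho'H^{-1/2}\Gamma^{-1/2}.$$
Put $\Lambda=\lambda+a^TF\xi$ and $U=\pi(\Lambda)$, and define $\Lambda',U'$ with the same $\xi$. Then $\Lambda$ has standard deviation $\sigma$ and $\mathbb EU=z$, and likewise for the primed quantities. The symbol $\Delta$ denotes a primed minus an unprimed quantity. Since $0\le\pi'\le1$,
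$$\mathcal V:=\mathbb E[\Delta U\Delta\Lambda]-(\Delta z)^2=\operatorname{Var}(\Delta U)+\mathbb E[\Delta U(\Delta\Lambda-\Delta U)]\ge0 .$$

**Lemma 2.2.** *Any two balanced pairs satisfy*
$$\langle\Delta z,\Delta\lambda\rangle+k(\Delta\rho)^2=\|\Delta z\|^2+\int\mathcal V+\rho\rho'\operatorname{tr}\big(\Gamma^{1/2}+\Gamma^{-1/2}-2I\big).\tag{10}$$

*Proof.* By (7) and (8), $\mathbb E\int Ua\xi^T=HF=\rho^2F^{-T}$, and the same holds with primes. Hence
$$\mathbb E\int\Delta U\Delta\Lambda=\langle\Delta z,\Delta\lambda\rangle+\operatorname{tr}\big[(\rho'^2F'^{-1}-\rho^2F^{-1})(F'-F)\big].$$
Since $F^{-1}F'=(\rho'/\rho)\Gamma^{-1/2}$, the trace equals $k(\rho^2+\rho'^2)-\rho\rho'\operatorname{tr}(\Gamma^{1/2}+\Gamma^{-1/2})$. □

**Lemma 2.3.** *For all $\zeta\in L_2$ and $\rho>0$, the system (8), (9) has exactly one solution. It satisfies*
$$\max\{\|z\|^2,\ \epsilon\,\mathbb E\|\Lambda\|^2\}\le\langle z,\zeta\rangle+k\rho^2.\tag{11}$$

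*Proof.* Let $\Phi(t)=\int_0^t\pi$, so that $\epsilon t^2/2\le\Phi(t)\le t^2/2$. Define
$$\psi(\lambda)=\min_{F=F^T\succ0}\ \mathbb E\int\Phi(\lambda+a^TF\xi)\,dx-\rho^2\ln\det F .$$
The expression is jointly convex, and its sublevel sets in $F$ are compact. Thus the minimum is attained and $\psi$ is convex. Being bounded above on bounded sets, $\psi$ is continuous.

Let $F$ be a minimizer, $\sigma=|Fa|$ and $H=\int w\,aa^T$. By (7), stationarity reads $\frac12(HF+FH)=\rho^2F^{-1}$. This Lyapunov equation forces $H=\rho^2F^{-2}$, so $(\lambda,H)$ is balanced. Every subgradient of $\psi$ at $\lambda$ is a subgradient of the expression with this $F$ held fixed. Therefore $\partial\psi(\lambda)=\{u(\lambda,\sigma)\}$.

By (10), $(\partial\psi)^{-1}$ is strongly monotone. So $(\partial\psi)^{-1}+T$ is maximal monotone and strongly monotone, and hence onto [3]. This proves existence. For two solutions, $\langle\Delta z,\Delta\lambda\rangle=-\langle\Delta z,T\Delta z\rangle\le0$, and (10) gives $\Delta z=0$ and $\Gamma=I$.

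Finally, $\mathbb E\int U\Lambda=\langle z,\lambda\rangle+k\rho^2\le\langle z,\zeta\rangle+k\rho^2$, while $U\Lambda\ge\max\{U^2,\epsilon\Lambda^2\}$. □

### 2.2 Local norms and a simplified Newton corrector

Define
$$\|\lambda\|_H^2=\langle P\lambda,HP\lambda\rangle+\|Q\lambda\|^2,\qquad \operatorname{dist}(H,H')=|\ln(H^{-1/2}H'H^{-1/2})|_F ,$$
where $|\cdot|_F$ is the Frobenius norm. The function dist is a metric [4, Ch. 6]. If $\operatorname{dist}(H,H')\le1$, the two local norms agree up to a factor $\sqrt e$. We call $(\tilde\lambda,\tilde H)$ *$t$-close* to $(\lambda,H)$ if
$$\|\tilde\lambda-\lambda\|_H\le t\rho\quad\text{and}\quad\operatorname{dist}(\tilde H,H)\le t.$$

Fix data $(\zeta,\rho)$ and a positive definite $H_0$, and put $b=H_0^{-1/2}a$. The corrector works with points $\omega=(\lambda,X)$, where $X$ is symmetric and $W=\rho I+X\succ0$. Such a point represents the pair $(\lambda,\rho^2H_0^{1/2}W^{-2}H_0^{1/2})$, whose smoothing width is $\sigma=|Wb|$. Write
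$$P\lambda=b^Tv,\qquad p=(v,X),\qquad |p|^2=|v|^2+|X|_F^2,\qquad |\omega|=|p|+\|Q\lambda\|.$$
For points with $\|X\|\le\rho/2$, closeness and $|\Delta\omega|/\rho$ are equivalent up to absolute constants. Indeed, $\operatorname{dist}(W^2,W'^2)\asymp|W'^2-W^2|_F/\rho^2$, and $W'^2-W^2=W'\Delta X+\Delta X\,W$.

With $u$ and $w$ evaluated at $(\lambda,\sigma)$, let
$$G=\int w\,bb^T,\qquad \mathcal F=(\mathcal F_v,\mathcal F_X)=\Big(\int ub,\ \tfrac12(GW+WG)-\rho^2W^{-1}\Big).$$
One **iteration** is one evaluation of the map $\mathcal N:\omega\mapsto\omega^+$ given by
$$\lambda^+=\lambda-(I+\beta PTPH_0P)^{-1}(\lambda+Tu-\zeta),\qquad X^+=X-\beta^{-1}\mathcal F_X.\tag{12}$$
It takes one application of $M$, one evaluation of (6), one weighted Gram matrix, and linear algebra of order $k$. As in Lemma 2.3, $\mathcal F_X=0$ is equivalent to $G=\rho^2W^{-2}$, which is (8). So the only fixed point of $\mathcal N$ represents the solution of the subproblem.

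The matrix $B=\beta H_0^{1/2}(PTP)H_0^{1/2}$ is monotone. Hence $(I+B)^{-1}$ and $(I+B)^{-1}B$ have norm at most one. The first part of (12) is equivalent to
$$\begin{aligned}v^+&=(I+B)^{-1}\big[B(v-\beta^{-1}\mathcal F_v)+H_0^{1/2}P(\zeta-TQu)\big],\\ Q\lambda^+&=Q(\zeta-Tu).\end{aligned}\tag{13}$$

**Lemma 2.4.** *Let $\omega_1$ satisfy $|X_1|_F\le\rho/4$ and $t:=|\mathcal N(\omega_1)-\omega_1|\le\rho/(2\beta^3)$. On the closed ball of radius $\rho/\beta$ around $\omega_1$, the map $\mathcal N$ is a contraction with factor $1-1/(2\beta^2)$, and $\|\Delta u\|\le\sqrt\beta\,|\Delta\omega|$. The fixed point lies within distance $2\beta^2t$ of $\omega_1$.*

*Proof.* We first bound $G$. With $D=G_1-\rho^2W_1^{-2}$ we have $\mathcal F_X=\frac12(DW_1+W_1D)$ and $|\mathcal F_X|_F\le\beta t\le\rho/10$. Hence $|D|_F\le2/15$, and $\frac12I\preceq G_1\preceq2I$. Since $w\le1$, this implies $H_0\preceq2I$.

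For $\omega$ in the ball let $\mathcal B=\{x:|Q(\lambda-\lambda_1)|>3\rho|b|/\beta\}$. By Chebyshev's inequality, $\int_{\mathcal B}|b|^2\le1/9$. Outside $\mathcal B$,
$$|\lambda-\lambda_1|+|\sigma-\sigma_1|\le5\rho|b|/\beta\le\sigma_1/(20L),$$
so Lemma 2.1(b) applies wherever $b\ne0$. On $\mathcal B$ we use $0\le w,w_1\le1$. This gives $\frac16I\preceq G\preceq5I$ throughout the ball.

Now take two points of the ball, with $\Lambda=\lambda+b^TW\xi$. Put $\phi=\int_0^1\pi'(\Lambda+\theta\Delta\Lambda)\,d\theta$, so that $\Delta\pi(\Lambda)=\phi\Delta\Lambda$. Then $\Delta\mathcal F=\mathcal A\Delta p+\mathcal R$, where $\mathcal A$ is symmetric and, for a test direction $(y,Z)$ with $Z$ symmetric,
$$\begin{aligned}\mathcal Q:=\langle\mathcal A(y,Z),(y,Z)\rangle&=\mathbb E\int\phi\,\big(b^T(y+Z\xi)\big)^2+\rho^2\operatorname{tr}(W^{-1}ZW'^{-1}Z),\\ \langle\mathcal R,(y,Z)\rangle&=\mathbb E\int\phi\,(Q\Delta\lambda)\,b^T(y+Z\xi).\end{aligned}$$
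The matrix $\int(\mathbb E\phi)\,bb^T$ is an average of matrices $G$, so it lies between $\frac16I$ and $5I$. By Lemma 2.1(a), $\mathbb E\int\phi\,(b^TZ\xi)^2\le40L|Z|_F^2$. The trace term lies between $\frac49|Z|_F^2$ and $4|Z|_F^2$. Therefore
$$\mathcal Q\le10|y|^2+(80L+4)|Z|_F^2,\qquad |Z|_F^2\le\tfrac94\mathcal Q,\qquad \tfrac16|y|^2\le2\mathcal Q+80L|Z|_F^2 .$$
It follows that $\beta^{-1}I\preceq\mathcal A\preceq\beta I$. The Cauchy–Schwarz inequality and $\phi\le1$ give
$$|\mathcal R|\le\sqrt\beta\,\|Q\Delta\lambda\|,\qquad \|\Delta u\|\le\sqrt\beta\,|\Delta p|+\|Q\Delta\lambda\|.$$
From (12), (13) and (4) we obtain
$$|\Delta\omega^+|\le(1-\beta^{-2})|\Delta p|+\beta^{-1/2}\|Q\Delta\lambda\|+3\beta^{-3}\|\Delta u\|\le\Big(1-\frac1{2\beta^2}\Big)|\Delta\omega| .$$
By the bound on $t$, the ball is mapped into itself. Banach's fixed point theorem completes the proof. □

The **corrector** started at $(\lambda^0,H_0)$ iterates $\mathcal N$ from $(\lambda^0,0)$. It *fails* as soon as $|X|_F>\rho/4$, or after $5\beta^2L$ iterations. It *succeeds* if before that it reaches a point with
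$$|\mathcal N(\omega)-\omega|\le e^{-L}\rho/(2\beta^3).$$
It then returns the pair $(\tilde\lambda,\tilde H)$ represented by this point, together with the value $\tilde z$ of $u$ there.

**Theorem 2.5.** *A corrector call takes $O(L^3)$ iterations. If it succeeds, its output is $Ce^{-L}$-close to the solution, and $\|\tilde z-z\|\le e^{-L}\rho$. There is an absolute constant $c_1>0$ such that it succeeds from every start that is $c_1/L$-close to the solution.*

*Proof.* The claim about the output is Lemma 2.4 at the last iterate.

Suppose that the start is $c_1/L$-close, with $c_1$ small. The fixed point is then within $\rho/\beta$ of $(\lambda^0,0)$. Apply Lemma 2.4 at the fixed point. All iterates satisfy $|X|_F\le2\rho/\beta$, and the $i$-th step has length at most $2e^{-i/(2\beta^2)}\rho/\beta$. Since $L$ is large, the test is passed by the time $i\ge4\beta^2L$. □

## 3 The defect and the bending of the path

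We now estimate how far the data can move between two corrector calls. The relevant quantity is the *defect* of two data and their solutions,
$$\mathcal D=\|\Delta\zeta\|^2+3k(\Delta\rho)^2-\|\Delta z\|^2 .\tag{14}$$
It can be much smaller than the squared distance between the data.

### 3.1 Estimates for the defect

**Lemma 3.1.** *The defect satisfies*
$$\mathcal D\ge\|\Delta\zeta-\Delta z\|^2+k(\Delta\rho)^2+2\int\mathcal V+\tfrac12\rho\rho'\operatorname{dist}(H,H')^2 .\tag{15}$$
*If the two data are joined by a straight segment, the endpoints of any subsegment of relative length $\ell$ have defect at most $\ell\,\mathcal D$.*

*Proof.* Write $\|\Delta\zeta\|^2-\|\Delta z\|^2=\|\Delta\zeta-\Delta z\|^2+2\langle\Delta\zeta-\Delta z,\Delta z\rangle$. Since $T$ is monotone, $\langle\Delta\zeta,\Delta z\rangle\ge\langle\Delta\lambda,\Delta z\rangle$. Now (15) follows from (10) and $e^{t/2}+e^{-t/2}-2\ge t^2/4$.

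For any partition of the segment, with relative lengths $\ell_i$ and defects $\mathcal D_i$, the Cauchy–Schwarz inequality gives
$$\sum_i\frac{\mathcal D_i}{\ell_i}=\|\Delta\zeta\|^2+3k(\Delta\rho)^2-\sum_i\frac{\|\Delta_iz\|^2}{\ell_i}\le\mathcal D .$$
Every term on the left is nonnegative by (15). □

In particular,
$$\mathcal D\le\rho^2/4\quad\Longrightarrow\quad|\Delta\rho|\le\rho/2,\qquad\operatorname{dist}(H,H')\le2\sqrt{\mathcal D}/\rho.\tag{16}$$

The defect also controls the scaled multiplier $\nu=\lambda-z$, in a truncated sense.

**Lemma 3.2.** *If $\mathcal D\le\rho^2/4$, then*
$$\int w\,\min\{(\Delta\nu)^2,\sigma^2/L^2\}\,dx\le CL\,\mathcal D,$$
*where $w$ and $\sigma$ belong to the unprimed solution.*

*Proof.* Let $Y=a^T\Delta F\,\xi=\Delta\Lambda-\Delta\lambda$ and $s^2=\mathbb EY^2$. By (15) and (16),
$$\int ws^2=|H^{1/2}\Delta F|_F^2=|\rho'\Gamma^{-1/2}-\rho I|_F^2\le2k(\Delta\rho)^2+2\rho'^2|\Gamma^{-1/2}-I|_F^2\le C\mathcal D .$$
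It therefore suffices to prove, at every point with $\sigma>0$, that
$$w\min\{(\Delta\nu)^2,\sigma^2/L^2\}\le C(\mathcal V+Lws^2).\tag{17}$$
We may assume $(\Delta\nu)^2>48Ls^2$, since (17) is obvious otherwise.

Let $\phi=\int_0^1\pi'(\Lambda+\theta\Delta\Lambda)\,d\theta$ and $\bar w=\mathbb E\phi$. Then $\Delta U=\phi\Delta\Lambda$, and for every $\xi$
$$\Delta\nu=(1-\phi)\Delta\Lambda+(\Delta U-\Delta z)-Y .$$
Square this identity, multiply by $\phi$, and take expectations. Since $\phi(1-\phi)^2(\Delta\Lambda)^2\le\Delta U(\Delta\Lambda-\Delta U)$, Lemma 2.1(a) gives $\bar w(\Delta\nu)^2\le3\mathcal V+24L\bar ws^2$. Absorbing the last term, we get
$$\bar w(\Delta\nu)^2\le6\mathcal V.$$

It remains to compare $\bar w$ with $w$. We claim
$$\bar w\ge\frac w2\min\Big\{1,\frac{\sigma}{60L|\Delta\nu|}\Big\}.$$
This is clear if $\bar w\ge1/2$. Otherwise, $\Delta\nu=(1-\bar w)\Delta\lambda+\mathbb E[(1-\phi)Y]$ shows that
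$$|\Delta\lambda|+s\le2|\Delta\nu|+3s\le3|\Delta\nu|.$$
So the mean and standard deviation of $\Lambda+\theta\Delta\Lambda$ differ from $\lambda$ and $\sigma$ by at most $3\theta|\Delta\nu|$ in total. By Lemma 2.1(b), $\mathbb E\pi'(\Lambda+\theta\Delta\Lambda)\ge w/2$ for $\theta\le\sigma/(60L|\Delta\nu|)$. Integration in $\theta$ proves the claim.

The claim gives $120\,\bar w(\Delta\nu)^2\ge w\min\{(\Delta\nu)^2,\sigma^2/L^2\}$, and (17) follows. □

### 3.2 Estimates for extrapolation

A small defect does not imply that $\lambda$ moves little. It does imply that $\lambda$ moves almost along a straight line, as measured in the local norm.

**Theorem 3.3.** *Let $(\zeta,\rho)$ be the midpoint of $(\zeta_-,\rho_-)$ and $(\zeta_+,\rho_+)$. Suppose that both halves have defect at most $\mathcal D\le c\rho^2/L^3$, with $c$ sufficiently small. Then*
$$\|\lambda_+-2\lambda+\lambda_-\|_H^2\le CL\,\mathcal D .$$

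*Proof.* Put $e_\lambda=\lambda_+-2\lambda+\lambda_-$ and $e_z=z_+-2z+z_-$. The second difference of $\zeta$ vanishes. Hence (15) gives $\|e_z\|\le2\sqrt{\mathcal D}$, and (9) gives $e_\lambda=-Te_z$. By (4), $\|Qe_\lambda\|\le2\sqrt{\mathcal D}$.

By (8), $\|Pe_\lambda\|_H^2=\int w\,(Pe_\lambda)^2$. Let $\mathcal B$ be the set on which $|\nu_+-\nu|$ or $|\nu_--\nu|$ exceeds $\sigma/L$. Outside $\mathcal B$ we use
$$Pe_\lambda=e_z-Qe_\lambda+(\nu_+-\nu)+(\nu_--\nu).$$
By Lemma 3.2, this part of the integral is at most $CL\mathcal D$.

On $\mathcal B$ we use the pointwise bound $|Pe_\lambda|\le\sigma\|Pe_\lambda\|_H/\rho$, which follows from the definition of $\sigma$. Lemma 3.2 also gives $\int_{\mathcal B}w\sigma^2\le CL^3\mathcal D\le\rho^2/2$. Altogether,
$$\|Pe_\lambda\|_H^2\le CL\mathcal D+\tfrac12\|Pe_\lambda\|_H^2 .\qquad\square$$

### 3.3 Estimates for the starting phase

For $\epsilon=1$, the subproblem with data $(0,1)$ has the solution $(0,I)$. The next lemma allows us to lower $\epsilon$ from there.

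**Lemma 3.4.** *Let $\vartheta=1/(L^3\sqrt k)$ and $\max\{e^{-L},(1-\vartheta)\epsilon\}\le\epsilon'\le\epsilon$. For the data $(0,1)$, the solution for $\epsilon$ is $C/L^2$-close to the solution for $\epsilon'$.*

*Proof.* Let $(\lambda,H)$ be the solution for $\epsilon$, and take $H_0=H$ and $\omega=(\lambda,0)$. Replacing $\epsilon$ by $\epsilon'$ changes $\pi$ by $(\epsilon'-\epsilon)(\mathrm{id}-\pi_0)$. By (11), the resulting changes at $\omega$ satisfy
$$\|\Delta u\|\le\vartheta\epsilon\,(\mathbb E\|\Lambda\|^2)^{1/2}\le\vartheta\sqrt{\epsilon k},\qquad|\Delta w|\le\vartheta w .$$
Since $H\succeq\epsilon I$ and $G=I$, both $|\Delta\mathcal F_v|$ and $|\Delta\mathcal F_X|_F$ are at most $\vartheta\sqrt k$. By (12) and (13), the map $\mathcal N$ for $\epsilon'$ moves $\omega$ by at most $2\vartheta\sqrt k/\beta\le1/(2\beta^3)$. Lemma 2.4 places its fixed point within $4\beta\vartheta\sqrt k\le C/L^2$ of $\omega$. □

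## 4 The pathfollowing method and its complexity

We first describe how to pass from one subproblem to the next. The procedure does not need to know the defect.

**Transport.** Suppose a successful corrector output is given for $(\zeta,\rho)$. Parametrize the straight segment from $(\zeta,\rho)$ to $(\zeta',\rho')$ by $t\in[0,1]$. With $J=\lceil3L\rceil$ and initially $m=1$, call the corrector successively at
$$t=\frac{2^{-J}}m,\ \frac{2^{1-J}}m,\ \dots,\ \frac1m,\ \frac2m,\ \frac3m,\ \dots,\ 1 .$$
At the first node, start from the given output at $t=0$. Every later node has the form $2t-t_-$, where $t$ is the preceding node, $t_-$ is $0$ or an earlier node, and $t-t_-\le1/m$. There, start from
$$\big(2\tilde\lambda(t)-\tilde\lambda(t_-),\ \tilde H(t)\big).$$
If a call fails, double $m$ and begin again at $t=0$.

**Algorithm 4.1.**

1. Set $\epsilon=1$, $(\zeta_0,\rho_0)=(0,1)$ and $(\tilde\lambda,\tilde H)=(0,I)$.
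2. While $\epsilon>e^{-L}$, replace $\epsilon$ by $\max\{e^{-L},(1-\vartheta)\epsilon\}$ and call the corrector from the current pair. Denote the last output by $(\tilde\lambda_0,\tilde H_0,\tilde z_0)$.
3. Set $\tau_0=1$. For $n=0,1,\dots$
   - set $\zeta_{n+1}=(1-\tau_n)\tilde z_n+\tau_nf$;
   - if $\rho_n\le e^{-2L}$, return $\hat z=\pi_0(\tilde\lambda_n)$ and $\hat\eta=(\tilde\lambda_n-\hat z)/\tau$;
   - set $\tau_{n+1}=\max\{\tau,(1-\tau)\tau_n\}$;
   - set $\rho_{n+1}=\rho_n$ if $\tau_n>\tau$, and $\rho_{n+1}=\sqrt{1-\tau}\,\rho_n$ otherwise;
   - transport from $(\zeta_n,\rho_n)$ to $(\zeta_{n+1},\rho_{n+1})$, obtaining $(\tilde\lambda_{n+1},\tilde H_{n+1},\tilde z_{n+1})$.

**Lemma 4.2.** *Let $\rho/2\le\rho'\le\rho$ and $\|\Delta\zeta\|^2+3k(\Delta\rho)^2\le e^L\rho^2$. Then transport ends with a successful corrector output for $(\zeta',\rho')$ after at most $CL^6(1+\mathcal D/\rho^2)$ iterations.*

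*Proof.* The first subsegment has relative length at most $e^{-2L}$. By (14) and (15), the changes of $\zeta$ and $z$ on it, and the square root of its defect, are at most $e^{-3L/2}\rho$. By (9) and (4), $\lambda$ changes by at most $e^{-L}\rho$ in $L_2$, and hence in the local norm. Together with (16), this shows that the first start is $Ce^{-L}$-close. So the first call succeeds.

At a later node, the two adjacent subsegments used for extrapolation have defect at most $\mathcal D/m$, by Lemma 3.1. Suppose $m\ge C_2L^3\mathcal D/\rho^2$ with $C_2$ large. By Theorem 3.3, (16), and the accuracy of the earlier outputs, the start is $t'$-close with
$$t'\le C\Big(\frac{L\mathcal D}{m\rho^2}\Big)^{1/2}+Ce^{-L}\le\frac{c_1}L .$$
All calls then succeed, by Theorem 2.5.

Thus the final $m$ is at most $C(1+L^3\mathcal D/\rho^2)$. The number of calls over all attempts is at most $J\log_2(2m)+2m\le C(L^2+m)$, and each takes $O(L^3)$ iterations. □

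**Theorem 4.3.** *Let $M$ be bounded, linear and monotone on $L_2(\Omega)$, and let $g$ be a proper normal convex integrand. Let $P$ be the orthogonal projection onto a given subspace of dimension $k\ge1$, with $\|M-PMP\|\le\delta$. From any admissible pair for (2) with nonzero residual, Algorithm 4.1, applied to the normalized problem, produces an admissible pair with at most half the residual. It uses at most*
$$C\,(\sqrt k+\delta)\,\ln^{10}(2+k+\delta+\|M\|)$$
*iterations (12), where $C$ is an absolute constant.*

*Proof.* By Lemma 3.4 and Theorem 2.5, all calls in Step 2 succeed. There are $O(L/\vartheta)$ of them, so Step 2 takes $O(L^7\sqrt k)$ iterations. By the update rules and (4), Step 3 stops at an index $N\le7L/\tau$.

Let $(\lambda_n,H_n,z_n)$ be the exact solution for $(\zeta_n,\rho_n)$. Successful outputs satisfy $\|\tilde z_n-z_n\|\le\tau\rho_n$. We derive the following bounds for the part of the run completed so far. They will show that the next transport is covered by Lemma 4.2.

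*Size of the iterates.* By (11), $\|z_n\|^2\le\|\zeta_n\|^2+2k$. Convexity of the squared norm gives
$$\|z_{n+1}\|^2\le(1-\tau_n)\|z_n\|^2+4\tau_n+2k\le(1-\tau_n)\|z_n\|^2+6k .$$
Since $\tau_n$ is nonincreasing, induction yields $\|z_n\|^2\le6k/\tau_n$.

*Telescoping of the defects.* We have
$$\zeta_{n+2}-\zeta_{n+1}=(1-\tau_{n+1})(z_{n+1}-z_n)+r_n,$$
where
$$\|r_n\|\le(\tau_n-\tau_{n+1})\|z_n-f\|+2\tau\rho_n .$$
The first term is at most $4\tau\sqrt{k\tau_n}$, and it vanishes unless $\rho_n=1$. Hence $\|r_n\|\le6\sqrt{\tau_n}\,\rho_n$. Using convexity and $\tau_{n+1}\ge\tau_n/2$, we find
$$\|\zeta_{n+2}-\zeta_{n+1}\|^2\le(1-\tau_{n+1})\|z_{n+1}-z_n\|^2+72\rho_n^2 .$$

Put $\chi_n=\|\zeta_{n+1}-\zeta_n\|/\rho_n$, and let $\mathcal D_n$ be the defect of the $n$-th transport. We have $\rho_{n+1}^2\ge(1-\tau)\rho_n^2$ and $k(\rho_n-\rho_{n+1})^2\le k\tau^2\rho_n^2\le\rho_n^2$. Dividing by $\rho_{n+1}^2$ and inserting (14) gives
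$$\chi_{n+1}^2\le\frac{\|z_{n+1}-z_n\|^2}{\rho_n^2}+144\le\chi_n^2+147-\frac{\mathcal D_n}{\rho_n^2}.$$
Since $\chi_0=\|f\|=1$, summation yields
$$\chi_n^2+\sum_{i<n}\frac{\mathcal D_i}{\rho_i^2}\le1+147n .\tag{18}$$

For $n\le N$ this gives $\chi_n^2+3\le C\Theta\le e^L$. So Lemma 4.2 applies to the next transport, which closes the induction. By (18), the total cost of Step 3 is at most
$$CL^6\sum_{n<N}\Big(1+\frac{\mathcal D_n}{\rho_n^2}\Big)\le CL^6N\le C\,(L^7\sqrt k+L^{10}\delta).$$

*The final residual.* The returned pair is admissible by construction. Since $\tau_N=\tau$,
$$\tau(\hat z+M\hat z+\hat\eta-f)=(\tilde\lambda_N-\lambda_N)+T(\hat z-z_N)+(\zeta_N-\zeta_{N+1})+(1-\tau)(\tilde z_N-\hat z).$$
From $H_N\succeq e^{-L}I$, $\rho_N\le e^{-2L}$ and (18) we obtain
$$\|\tilde\lambda_N-\lambda_N\|\le e^{-L},\qquad\|\sigma_N\|=\rho_N(\operatorname{tr}H_N^{-1})^{1/2}\le\sqrt k\,e^{-L},\qquad\|\zeta_{N+1}-\zeta_N\|\le e^{-L}.$$
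The definition (6) gives
$$\|\hat z-z_N\|\le\|\tilde\lambda_N-\lambda_N\|+e^{-L}\|\lambda_N\|+\|\sigma_N\| .$$
Moreover, $\|\lambda_N\|=\|\zeta_N-Tz_N\|\le C(1+\|M\|)\sqrt{k/\tau}$. By (4), the residual is therefore at most $C\Theta^3e^{-L}\le Ce^{-L/4}\le1/2$. Fixing $C_0$ completes the proof. □

**Remark 4.4.** The method is a theoretical one, and its constants are not tuned. As in [16], operations in function space are taken to be exact. The matrix of $PMP$ is formed once, by $k$ independent applications of $M$, and this is not included in the iteration count. If $\Omega$ consists of $n$ points, an iteration costs one application of $M$, $n$ evaluations of (6), and $O(nk^2)$ arithmetic operations. Any upper bound for $\|M\|$ may be used in (3).

## 5 Applications

We return to (1). One application of $M$ is now one state solve and one adjoint solve.

**Corollary 5.1.** *In (1), let $S$ be compact with singular values $s_1\ge s_2\ge\dots$, and let $\kappa=\gamma/\alpha$. Given the leading $k\ge1$ singular pairs, the residual is halved in*
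$$O\big((\sqrt k+\sqrt\kappa\,s_{k+1})\ln^{10}(2+k+\sqrt\kappa\,s_1)\big)$$
*iterations. After $m$ halvings from the residual $r_0$, the control takes its values in the domain of $j$, and $\sqrt\alpha\,\|u-u_*\|\le2^{-m}r_0$.*

*If $s_i\le C_S\,i^{-r}$ for some $r>0$, and $\kappa\ge1$, a suitable $k$ gives*
$$O\big(\kappa^{1/(2+4r)}\ln^{10}(2+\kappa)\big)$$
*iterations per halving, with a constant depending only on $C_S$.*

*Proof.* Let $V$ be the direct sum of the leading right and left singular subspaces. It has dimension $2k$, and we can take $\delta=\sqrt\kappa\,s_{k+1}$ in Theorem 4.3. For the last claim choose $k=\lceil\kappa^{1/(1+2r)}\rceil$. □

Below, $\tilde O$ suppresses logarithmic factors and constants that depend on the differential operator and the domain.

**Elliptic control.** Let $S$ be the inverse of a symmetric, coercive, uniformly elliptic second order operator with bounded coefficients and Dirichlet conditions on a bounded domain in $\mathbb R^d$. Comparison with the Laplacian on a cube gives $r=2/d$. With quadratic tracking and any convex pointwise control term as in (1), one halving takes
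$$\tilde O\big(\alpha^{-d/(2d+8)}\big)$$
iterations for $\alpha\le1$. Restricting control or observation to a subdomain does not increase the singular values.

In the $H^2$-regular setting of [16], singular functions are not needed. The $L_2$-projection $P_0$ onto linear finite elements on a quasi-uniform coarse mesh of width $h_0$ satisfies $\|S-P_0SP_0\|=O(h_0^2)$. Since $k\asymp h_0^{-d}$, this gives the same exponent.

**Penalized state constraints.** Take $h=\frac12(y-y_d)^2+\frac{\gamma-1}2\max\{0,y-y_b\}^2$ with $y_d,y_b\in L_2$ and $\gamma\ge1$. In the elliptic case the bound becomes $\tilde O((\gamma/\alpha)^{d/(2d+8)})$, also when control constraints are present.

**Parabolic control.** Consider distributed control and observation of the heat equation on a bounded space-time cylinder, with zero initial and Dirichlet data. In a spatial mode with eigenvalue $\mu$ we have $\|\dot y+\mu y\|^2\ge\|\dot y\|^2+\mu^2\|y\|^2$. The $i$-th singular value in this mode is therefore $O((\mu+i)^{-1})$. Counting modes gives $r=2/(d+2)$, and so
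$$\tilde O\big(\alpha^{-(d+2)/(2d+12)}\big)$$
iterations per halving. The exponents are $1/4$ for $d=2$ and $5/18$ for $d=3$. With this decay rate, the product bound does not improve on $1/2$ in either case.

**Problems without regularization.** Consider $\min\frac12\|Su-y_d\|^2$ subject to $|u|\le1$, with $|\Omega_c|<\infty$ and $s_i=O(i^{-r})$. For $\alpha=\mathrm{tol}/|\Omega_c|$, the regularized solution is $\mathrm{tol}/2$-optimal. The objective is Lipschitz continuous on the feasible set. For fixed data, a feasible tol-optimal control is thus found in $\tilde O(\mathrm{tol}^{-1/(2+4r)})$ iterations. This holds for bang-bang and singular solutions alike.

**Quadratic programs.** Consider a box constrained quadratic program in $\mathbb R^n$ whose Hessian $A$ has eigenvalues $\mu_1\ge\dots\ge\mu_n>0$. Take $\alpha=\mu_n$, $S=(A-\mu_nI)^{1/2}$ and $h=y^2/2$, and put the linear term into $j$. Given the leading eigenvectors, one halving takes
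$$\tilde O\Big(\min_{1\le k<n}\sqrt{k+\mu_{k+1}/\mu_n}\Big)$$
iterations. Up to logarithms, this is never larger than $\sqrt n$ or $\sqrt{\mu_1/\mu_n}$, and it can be polynomially smaller than both.

## Conclusion

For convex control problems with a linear state equation, the number of iterations can be bounded through the spectrum of the solution operator, without any assumption on the active sets. The leading directions contribute the square root of their number, the remaining directions contribute the square root of their condition number, and the two contributions add.

The result concerns a new smoothing and homotopy. It does not show that the logarithmic barrier iteration of [16] attains this bound. We prove no matching lower bound and make no claim about practical running time. Exact state constraints, and a cheaper treatment of the weighted Gram matrix, remain to be studied.
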